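# Social Learning Under Blind Inferential Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary that uses fixed forged likelihoods can mislead log-linear social learning in both of two states only if its own observations are informative. We show that this requirement disappears when the forgery may depend on the adversary's current belief and on a private coin. Consider any strongly connected network whose normal agents are collectively informative and have log-likelihood ratios of finite variance. A single adversary with no observations, no clock and no memory beyond its belief can drive this network to the wrong hypothesis, whichever one is true. The attack has one parameter, which only needs to be large enough. As it grows, the time-averaged distortion approaches the minimum needed by an adversary that knows the truth. We then show that peak distortion behaves differently. For independent Gaussian observations of strength $\delta$, on any fixed strongly connected network, the least peak distortion of such an attack is $\Theta(\delta+\delta^2)$. An adversary that knows the truth needs only $\Theta(\delta^2)$.

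## 1. Introduction and related work

In non-Bayesian social learning, agents identify an unknown state by alternating local Bayesian updates with the pooling of their neighbors' beliefs [3, 4]. Misbehavior in these networks has been studied for Byzantine agents [5], stubborn agents [6], and agents whose inference is corrupted [7, 8].

Our starting point is the work of Ntemos, Bordignon, Vlaski and Sayed on *inferential attacks* [1]. Their adversary follows the protocol but uses forged likelihoods, bounded below by $\epsilon$. It does not know the state, so one forgery has to work under both hypotheses. Theorem 2 of [1] states that this is possible for small $\epsilon$, provided the adversary has informative observations and knows the divergences of the normal agents. The extended version shows that informative observations are necessary for fixed forgeries [2, Lemma 1].

An adversary that kept records could try to estimate the state from its neighbors' messages. Agents in this model, however, store only their current belief. We therefore ask three questions. Can an adversary with no observations succeed if its forgery is a randomized function of that belief? If so, how much must it distort on average? How small must $\epsilon$ be?

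Under the assumptions of Section 2, we construct such an attack on every network. Its average distortion is asymptotically optimal among all attacks, including those that know the state (Theorem 1). No fixed forgery of the kind studied in [1, 2] achieves this. With finitely many identifiable hypotheses, a variant makes the network learn any prescribed function of the true state (Corollary 1). For independent Gaussian observations, we prove a lower bound on $\log(1/\epsilon)$ and match it up to a network-dependent factor (Theorems 2 and 3).

The construction draws on two ideas from other fields. One is the phase locking of an oscillator [9]. The other is *absolute negative mobility*, in which a particle in a periodic environment moves against an applied force [10, 11, 12]. Those works study particular physical systems and random walks. Here the network is arbitrary, the adversary sees only one of its coordinates, and the aim is to determine the cost of the effect.

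## 2. System Model

The agents are $\mathcal N=\mathcal N^n\cup\{m\}$, where $m$ is the adversary. The state is $\theta^\star\in\{\theta_1,\theta_2\}$. At time $t\ge1$, normal agent $k$ observes $\zeta_{k,t}$ and computes

$$
\psi_{k,t}(\theta)\propto L_k(\zeta_{k,t}|\theta)\,\mu_{k,t-1}(\theta),\qquad
\mu_{k,t}(\theta)\propto\prod_{\ell}\psi_{\ell,t}(\theta)^{a_{\ell k}}. \tag{1}
$$

The matrix $A=[a_{\ell k}]$ is nonnegative, and its columns sum to one. The adversary also follows (1), with a forged likelihood $\widehat L_t$.

**Assumption 1 (Strongly connected network).** $A$ is irreducible and has a positive diagonal entry. ∎

Thus $A^t\to u\mathbf 1^{\mathsf T}$ geometrically fast, where $u>0$ is the Perron vector, with $Au=u$ and $\mathbf 1^{\mathsf T}u=1$.

**Assumption 2 (Positive initial beliefs).** The initial beliefs are deterministic and positive. ∎

Let $\lambda_{k,t}=\log[L_k(\zeta_{k,t}|\theta_1)/L_k(\zeta_{k,t}|\theta_2)]$ for normal agents, and let $\lambda_{m,t}=0$. The network divergences are

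$$
S_j=\sum_{k\in\mathcal N^n}u_kD_{KL}\big(L_k(\theta_j)\,\|\,L_k(\theta_{3-j})\big),\qquad j=1,2.
$$

**Assumption 3 (Informative normal agents).** Under each state, the vectors $\lambda_t$ are i.i.d. over time with finite second moments. Moreover, $S_1,S_2>0$. ∎

The moment condition holds for finite alphabets with finite divergences, the setting of [1].

Let $X_{k,t}=\log[\mu_{k,t}(\theta_1)/\mu_{k,t}(\theta_2)]$, and write $x_t=X_{m,t}$. If $f_t$ denotes the forged log-likelihood ratio and $e_m$ the $m$-th basis vector, then (1) becomes

$$
X_t=A^{\mathsf T}(X_{t-1}+\lambda_t+f_te_m). \tag{2}
$$

An attack *deceives* the network if, for **each** value of $\theta^\star$, we have $\mu_{k,t}(\theta^\star)\to0$ almost surely (a.s.) for all $k$.

## 3. Social Learning with a Blind Adversary

A *blind rule* is an attack of the form

$$
f_t=F(x_{t-1},c_t),
$$

where $F$ is bounded and measurable, and the private coins $c_t$ are i.i.d. and independent of all observations. The function $F$ and the law of the coins are the same in both states.

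We measure an attack by its *average distortion* $\limsup_t t^{-1}\sum_{i\le t}|f_i|$ and by its *peak distortion* $B=\sup|F|$. The peak distortion corresponds to the floor $\epsilon$ of [1]. Indeed, the adversary can realize the value $f$ at a fixed symbol $\zeta$ of a binary alphabet by setting

$$
\widehat L(\zeta|\theta_1)=(1+e^{-f})^{-1},\qquad \widehat L(\zeta|\theta_2)=(1+e^{f})^{-1}.
$$

This respects the floor $\epsilon=(1+e^B)^{-1}$. Conversely, that floor forces $|f|\le B$.

There is a simple benchmark for both costs. By (2), the consensus variable $z_t=u^{\mathsf T}X_t$ satisfies

$$
z_t=z_{t-1}+u^{\mathsf T}\lambda_t+u_mf_t. \tag{3}
$$

The mean of $u^{\mathsf T}\lambda_t$ is $S_1$ under $\theta_1$ and $-S_2$ under $\theta_2$. By the strong law, any attack that misleads the network under $\theta_j$ must therefore satisfy

$$
\liminf_{t\to\infty}\frac1t\sum_{i\le t}|f_i|\ \ge\ \frac{S_j}{u_m}\quad\text{a.s.} \tag{4}
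$$

This holds whatever the adversary knows. An adversary that is told the state succeeds with a constant $f_t$ of any magnitude above $S_j/u_m$.

Monotone blind rules fail. Suppose that observations are independent across agents and that $x\mapsto x+F(x,c)$ is nondecreasing for every $c$. Each $\lambda_{k,t}$ is stochastically larger under $\theta_1$ than under $\theta_2$. The two versions of (2) can then be coupled so that the first stays above the second, which excludes deception. This argument covers constant biases and confirmation bias.

### 3.1 Attack strategies with optimal average distortion

For $T\ge3$, set

$$
K=\log T,\qquad \omega=T^{-1},\qquad \eta=T^{-2},\qquad J=T^{7/4}. \tag{5}
$$

**Theorem 1 (Blind deception at optimal average cost).** Let Assumptions 1–3 hold, let $c_t$ be Bernoulli$(\eta)$, and consider the blind rule

$$
f_t=-(K+Jc_t)\sin(\omega x_{t-1}). \tag{6}
$$

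There are constants $T_0$ and $C$ such that, for all $T\ge T_0$ and all initial beliefs, this rule deceives the network. Moreover, under $\theta_j$,

$$
\limsup_{t\to\infty}\frac1t\sum_{i\le t}|f_i|\le\frac{S_j}{u_m}+CT^{-1/4}\quad\text{a.s.} \tag{7}
$$

The constants depend only on $A$, an upper bound on $\mathbb E\|\lambda_1\|^2$, and a positive lower bound on $S_1,S_2$. ∎

All proofs are in the appendices. The term $-K\sin(\omega x)$ halts the network at a point where it cancels the honest evidence. At such a point, $\sin(\omega x)$ is close to $S_1/(u_mK)$ under $\theta_1$ and to $-S_2/(u_mK)$ under $\theta_2$. The phase of the adversary's log-belief ratio thus reveals the state, regardless of which hypothesis the belief favors. The rare large steps use this phase to push the network the wrong way.

Rule (6) contains no network parameters. By (4), the leading term in (7) cannot be improved. The same mechanism also gives control over more than two hypotheses.

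**Corollary 1 (Arbitrary targets).** Let $\Theta$ be finite, and let Assumptions 1–3 hold for every pair of distinct hypotheses, with the moment condition holding under every state. Let $g:\Theta\to\Theta$ be any map. For all large $T$, there is a bounded randomized function of the adversary's current belief, depending only on $T$ and $g$, whose use as the forgery gives $\mu_{k,t}(g(\theta^\star))\to1$ a.s. for all $k$ and $\theta^\star$. ∎

### 3.2 Attack strategies with bounded peak distortion

Rule (6) has large peaks. We next ask whether a blind rule can also approach the benchmark $S_j/u_m$ in peak distortion. We answer this for Gaussian observations.

**Assumption 4 (Gaussian observations).** The observations are independent across agents and time. Each $\zeta_{k,t}$ is Gaussian with unit variance and mean $\delta\sigma_k/2$ under $\theta_1$, or $-\delta\sigma_k/2$ under $\theta_2$. Here $\delta>0$ and $\sigma_k>0$ for all $k\in\mathcal N^n$. ∎

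Then $\lambda_{k,t}\sim N(\pm\delta^2\sigma_k^2/2,\ \delta^2\sigma_k^2)$, and the benchmark in both states is

$$
B_0=\frac{\delta^2}{2u_m}\sum_{k\in\mathcal N^n}u_k\sigma_k^2 .
$$

Let $\tilde A$ be the submatrix of $A$ indexed by the normal agents. Let $\alpha=(a_{km})_{k\in\mathcal N^n}$ collect the weights that the adversary assigns to them. Define

$$
\kappa=\frac{\|\alpha\|_2\,\min_{k\in\mathcal N^n}\sigma_k}{1+\|\tilde A\|_2}>0 .
$$

**Theorem 2 (Lower bound on peak distortion).** Under Assumptions 1, 2 and 4, and for any initial beliefs, no blind rule with

$$
B\le B_0+\sqrt{2\log2}\;\kappa\,\delta \tag{8}
$$

deceives the network. This remains true if $F$ may depend on time. ∎

Deception requires the trajectories under the two states to end up in reversed order. Under (8), the observation noise smooths any blind rule enough that they can be coupled to stay ordered, up to a fixed offset. The next result shows that this bound has the right order.

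**Theorem 3 (Matching attack).** Under Assumptions 1, 2 and 4, there is a constant $C$, depending only on $A$ and $(\sigma_k)$, with the following property. For every $\delta>0$, some blind rule with $B\le C(\delta+\delta^2)$ deceives the network from all initial beliefs. ∎

On each fixed Gaussian network, the critical floor $\epsilon^\star$ for blind rules therefore satisfies

$$
\log\frac{1-\epsilon^\star}{\epsilon^\star}=\Theta(\delta+\delta^2).
$$

For weak signals this is of order $\sqrt{B_0}$, which exceeds the benchmark by an unbounded factor.

## 4. Examples

We first compare with the fixed forgeries $f_t=F(\zeta_{m,t})$ of [1, 2], where the adversary has its own informative observations. By (3), deception requires

$$
\mathbb E_{\theta_2}F-\mathbb E_{\theta_1}F\ge(S_1+S_2)/u_m. \tag{9}
$$

On a finite alphabet with positive likelihoods, the left side is at most $\tau(\mathbb E_{\theta_1}|F|+\mathbb E_{\theta_2}|F|)$, where

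$$
\tau=\max_\zeta\frac{|L_m(\zeta|\theta_1)-L_m(\zeta|\theta_2)|}{L_m(\zeta|\theta_1)+L_m(\zeta|\theta_2)}<1.
$$

Summed over the two states, the average distortion of every successful fixed forgery is thus at least $1/\tau$ times the benchmark. For the binary symmetric channel with $p=0.8$ used in [1], this factor is $5/3$, and it diverges as $p\to1/2$. For rule (6), the factor tends to $1$ as $T\to\infty$.

Next, let the adversary have a Gaussian sensor as in Assumption 4, with parameter $\sigma_m$. Its two observation laws are at total variation distance at most $\delta\sigma_m/\sqrt{2\pi}$. Hence (9) forces $B\ge\sqrt{2\pi}\,B_0/(\delta\sigma_m)$, as well as $B\ge B_0$. By Theorem 3, a blind rule matches the peak distortion of the best fixed forgery up to a factor independent of $\delta$.

Finally, consider a ring of $N\ge3$ agents with weights $1/3$ and $\sigma_k=1$. Here $\kappa\ge\sqrt2/6$, so blind deception requires $B>(N-1)\delta^2/2+0.277\,\delta$.

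## 5. Conclusions

Once a forgery may depend on the adversary's belief and a private coin, deception requires no observations and asymptotically no extra average distortion. In Gaussian networks it does require extra peak distortion, whose order we determined. The lower bound uses Gaussian smoothing, and the corresponding threshold for finite alphabets is left open. As in [1], the network runs no detection mechanism.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Write $\langle Y\rangle=\limsup_t t^{-1}\sum_{i\le t}Y_i$. Statements about time averages hold a.s. We use the fact that averages of martingale differences with bounded second moments tend to zero. Constants may change from line to line.

The disagreement $D_t=X_t-z_t\mathbf 1$ satisfies

$$
D_t=(A^{\mathsf T}-\mathbf 1u^{\mathsf T})(D_{t-1}+\lambda_t+f_te_m).
$$

The powers of this matrix decay geometrically. For bounded $f_t$, it follows that

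$$
\langle\|D\|\rangle\le C\big(\mathbb E\|\lambda_1\|+\langle|f|\rangle\big),\qquad D_t/t\to0. \tag{10}
$$

With the parameters (5), put $s=\mathbb E[u^{\mathsf T}\lambda_1]$, $b=s/(u_mK)$ and $\gamma=\eta J=T^{-1/4}$. Take $T$ large enough that $|b|\le1/4$.

**Lemma 1 (Phase locking).** Let $f_t=-K\sin(\omega x_{t-1})+Jc_tw_{t-1}$, where $w_{t-1}\in[-1,1]$ is determined by the history up to time $t-1$. Then

$$
\langle|\sin(\omega x)-b|\rangle\le C\sqrt{K/T}, \tag{11}
$$

and, for every $k$,

$$
\limsup_{t\to\infty}\Big|\frac{X_{k,t}}t-\frac{u_m\gamma}{t}\sum_{i<t}w_i\Big|\le CK^{3/2}T^{-1/2}. \tag{12}
$$

Here $C$ depends only on $A$ and an upper bound on $\mathbb E\|\lambda_1\|^2$.

*Proof.* Since $\langle|f|\rangle\le K+\gamma$, (10) gives $\langle\|D\|\rangle\le CK$. Write (3) as

$$
z_t-z_{t-1}=Y_t+u_mJc_tw_{t-1},\qquad Y_t=(u^{\mathsf T}\lambda_t-s)+u_mK\big(b-\sin\omega x_{t-1}\big). \tag{13}
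$$

Note that $\langle Y^2\rangle\le CK^2$. Define

$$
G(y)=\tfrac b2\sin2y+(1-2b^2)\cos y.
$$

This function and its first two derivatives are bounded by absolute constants. Since $G'(y)=(b-\sin y)(1+2b\sin y)$, we have

$$
G'(y)(b-\sin y)\ge\tfrac12(b-\sin y)^2 .
$$

We apply Taylor's formula to the increment $Y_t$ and use the boundedness of $G$ when $c_t=1$. Together with $|\sin\omega x_t-\sin\omega z_t|\le\omega\|D_t\|$, this gives

$$
\begin{aligned}
G(\omega z_t)-G(\omega z_{t-1})\ge{}&\ \omega G'(\omega z_{t-1})(u^{\mathsf T}\lambda_t-s)+\tfrac12\omega u_mK(b-\sin\omega z_{t-1})^2\\
&-C\big(\omega^2K\|D_{t-1}\|+\omega^2Y_t^2+c_t\big).
\end{aligned}
$$

Average over time. The left side telescopes, and the first term on the right is a martingale difference. Therefore

$$
\langle(b-\sin\omega z)^2\rangle\le C\,\frac{\omega^2K^2+\eta}{\omega K}\le\frac{CK}T .
$$

The Cauchy–Schwarz inequality and $\omega\langle\|D\|\rangle\le CK/T$ now give (11).

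For (12), average (13). By (11), the average of $Y_t$ is asymptotically at most $CK\sqrt{K/T}$ in magnitude. The terms $(c_t-\eta)w_{t-1}$ are martingale differences, and $D_t/t\to0$. ∎

*Proof of Theorem 1.* Take $w_t=-\sin\omega x_t$. By (11) and (12), every limit point of $X_{k,t}/t$ equals

$$
-s\,\frac{T^{-1/4}}{\log T}+O\big(T^{-1/2}\log^{3/2}T\big).
$$

For large $T$, this has the sign opposite to $s$. Since $s=S_1$ under $\theta_1$ and $s=-S_2$ under $\theta_2$, the network is deceived. Also,

$$
\langle|f|\rangle=(K+\gamma)\langle|\sin\omega x|\rangle\le(K+\gamma)\big(|b|+C\sqrt{K/T}\big),
$$

which implies (7). ∎

*Proof of Corollary 1.* Let $x^\theta=\log[\mu_m(\theta)/\mu_m(\theta_1)]$. Let $\hat\theta$ maximize $\sin\omega x^\theta$, with ties broken in a fixed order. The adversary forges the log-likelihood ratio of $\theta$ against $\theta_1$ as

$$
f^\theta=-K\sin\omega x^\theta+Jc\,\big(\mathbb 1\{\theta=g(\hat\theta)\}-\mathbb 1\{\theta_1=g(\hat\theta)\}\big).
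$$

These ratios are realized on a binary alphabet by $\widehat L(\zeta|\theta)=e^{f^\theta}/(2\max_{\theta'}e^{f^{\theta'}})$.

Each coordinate obeys (2), so Lemma 1 applies to it. Its drift is $s^\theta=S(\theta^\star,\theta_1)-S(\theta^\star,\theta)$, where $S$ denotes the pairwise network divergence. This drift is uniquely maximized at $\theta=\theta^\star$.

Consequently, $\hat\theta\ne\theta^\star$ forces $|\sin\omega x^\theta-s^\theta/(u_mK)|\ge C^{-1}/K$ for some $\theta$. By (11), this event has upper frequency at most $CK^{3/2}T^{-1/2}$. For $\theta\ne g(\theta^\star)$, (12) then gives

$$
\liminf_{t\to\infty}\frac1t\log\frac{\mu_{k,t}(g(\theta^\star))}{\mu_{k,t}(\theta)}\ge u_mT^{-1/4}-CK^{3/2}T^{-1/2},
$$

which is positive for large $T$. ∎

## Appendix B. Proof of Theorem 2

**Lemma 2 (Smoothing preserves order).** Let $x\sim N(\bar x,v^2)$ and $x'\sim N(\bar x',v^2)$, with $\bar x'\le\bar x$. Draw $f$ given $x$, and $f'$ given $x'$, from the same kernel. Suppose that the kernel is supported on $|f|\le B_0+\Delta$, where $B_0\ge0$ and $\Delta=v\sqrt{2\log2}$. Then $x'+f'-B_0$ is stochastically smaller than $x+f+B_0$.

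*Proof.* By scaling and translation, it suffices to take $v=1$ and show that

$$
\Pi:=\mathbb P(x'+f'>B_0)+\mathbb P(x+f\le-B_0)\le1 .
$$

Let $p(y)$ and $q(y)$ be the conditional probabilities of these two events when the input to the kernel is $y$. Then $p+q\le1$. Moreover, $p=0$ on $(-\infty,-\Delta]$ and $q=0$ on $(\Delta,\infty)$.

Let $\varphi$ be the standard normal density. Then $\Pi$ is the integral of $p(y)\varphi(y-\bar x')+q(y)\varphi(y-\bar x)$. This integrand is at most $\varphi(y-\bar x)$ for $y\le-\Delta$, at most $\varphi(y-\bar x')$ for $y>\Delta$, and at most the larger of the two in between.

The densities cross at $y_0=(\bar x+\bar x')/2$. With $h=(\bar x-\bar x')/2$, put

$$
E(y)=\mathbb P(x'\le y)-\mathbb P(x\le y)=\int_{-h}^h\varphi(y-y_0+w)\,dw\ \ge0 .
$$

Integrating the bound gives $\Pi\le1-E(-\Delta)$ if $y_0\ge\Delta$, and $\Pi\le1-E(\Delta)$ if $y_0\le-\Delta$. In the remaining case, $y_0=r\Delta$ with $|r|<1$, and

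$$
\Pi\le1+E(y_0)-E(-\Delta)-E(\Delta).
$$

By the symmetry of $\varphi$,

$$
E(y_0+y)=e^{-y^2/2}\int_{-h}^h\varphi(w)\cosh(yw)\,dw\ \ge\ e^{-y^2/2}E(y_0).
$$

Therefore

$$
E(-\Delta)+E(\Delta)\ge\big(2^{-(1+r)^2}+2^{-(1-r)^2}\big)E(y_0)=2^{-r^2}\cosh(2r\log2)\,E(y_0).
$$

The function $y\mapsto\log\cosh\sqrt y$ is concave and vanishes at zero. Hence $\cosh(2r\log2)\ge(\cosh(2\log2))^{r^2}=(17/8)^{r^2}\ge2^{r^2}$, and $\Pi\le1$. ∎

*Step 1: eliminating the normal agents.* Let $y_t=x_{t-1}+f_t$ be the log-ratio of the adversary's message. Let $\beta=(a_{mk})_{k\in\mathcal N^n}$, and let a tilde denote restriction to the normal agents. Unrolling (2) gives

$$
x_t=\sum_{j=0}^{t-1}r_jy_{t-j}+\sum_{j=0}^{t-1}(\tilde A^j\alpha)^{\mathsf T}\tilde\lambda_{t-j}+(\tilde A^{t-1}\alpha)^{\mathsf T}\tilde X_0,
$$

where $r_0=a_{mm}$ and $r_j=\beta^{\mathsf T}\tilde A^{j-1}\alpha\ge0$ for $j\ge1$.

By irreducibility, $\tilde A$ has spectral radius below one. The column sums of $A$ give $\beta^{\mathsf T}(I-\tilde A)^{-1}=\mathbf 1^{\mathsf T}$, so $\sum_jr_j=1$. The identity $Au=u$ gives $\sum_j\tilde A^j\alpha=\tilde u/u_m$. Consequently,

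$$
x_t=\sum_{j=0}^{t-1}r_jy_{t-j}\pm B_0+n_t+d^\pm_t, \tag{14}
$$

with the upper sign under $\theta_1$. The sequences $d^\pm$ are deterministic and decay geometrically. The sequence

$$
n_t=\sum_{j=0}^{t-1}(\tilde A^j\alpha)^{\mathsf T}(\tilde\lambda_{t-j}-\mathbb E\tilde\lambda_1)
$$

is centered Gaussian, with the same law in both states.

*Step 2: extracting white noise.* For a finitely supported real sequence $(h_t)_{t\ge1}$, put $p_t=\sum_{i\ge t}h_i\tilde A^{i-t}\alpha$. Then $h_t\alpha=p_t-\tilde Ap_{t+1}$, so

$$
\|\alpha\|_2\|h\|_{\ell^2}\le(1+\|\tilde A\|_2)\|p\|_{\ell^2}.
$$

Since $\sum_th_tn_t=\sum_tp_t^{\mathsf T}(\tilde\lambda_t-\mathbb E\tilde\lambda_1)$, it follows that

$$
\operatorname{Var}\Big(\sum_th_tn_t\Big)\ge v^2\|h\|_{\ell^2}^2,\qquad v=\kappa\delta.
$$

Thus $n$ has the law of $vW+n^\circ$, where $W$ is an i.i.d. standard Gaussian sequence and $n^\circ$ is an independent Gaussian sequence.

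We use the Cameron–Martin theorem in its sequence form, which follows from [13]: if $d\in\ell^2$, then the laws of $vW+d$ and $vW$ have the same null sets. The trajectory in (14) is a measurable function of $n+d^\pm$ and the coins. Setting $d^\pm=0$ therefore preserves all almost sure statements, and we do so.

*Step 3: coupling the two states.* Use primes for the process under $\theta_2$. Give both processes the same sequence $n^\circ$, and condition on it. We construct the messages so that

$$
y'_t\le y_t+2B_0\quad\text{for all }t. \tag{15}
$$

The initial beliefs agree, so we can take $y_1'=y_1$. Suppose that (15) holds up to time $t$. Given the messages so far, $x_t$ and $x'_t$ are Gaussian with variance $v^2$. By (14), their means satisfy

$$
\bar x'-\bar x\le2B_0\sum_{j<t}r_j-2B_0\le0.
$$

Lemma 2 applies because of (8). Drawing $y_{t+1}$ and $y'_{t+1}$ from their conditional laws by the quantile coupling extends (15) to time $t+1$. Each process retains its correct law. The argument allows a different kernel at each time.

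Deception would require $y_t\to-\infty$ and $y'_t\to+\infty$ a.s., which contradicts (15). ∎

## Appendix C. Proof of Theorem 3

Fix any $\delta_0>0$. For $\delta\ge\delta_0$, divide (2) by $\delta^2$. The rescaled vectors $\lambda_t$ have fixed means and uniformly bounded second moments. The proof of Theorem 1 uses only these properties, so it applies with a single $T$. In the original units, $B\le(K+J)\delta^2$.

It remains to obtain $B=O(\delta)$ for all sufficiently small $\delta\le1$. Divide (2) by $\delta$ and keep the same notation. Under $\theta_1$, we then have $\lambda_t\sim N(\delta\nu,\Sigma)$, where $\nu_k=\sigma_k^2/2$ and $\Sigma=\operatorname{diag}(\sigma_k^2)$, with $\sigma_m=0$. Put $s_0=u^{\mathsf T}\nu>0$.

We now use new parameters $J\ge2$ and $\eta=J^{-1/3}$, and the rule

$$
f_t=\begin{cases}\pm J&\text{with probability }\ \eta(1\pm\sin x_{t-1})/2,\\ 0&\text{with probability }\ 1-\eta.\end{cases} \tag{16}
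$$

Its peak distortion in the original units is $\delta J$. The reflection $X\mapsto-X$ preserves the rule and exchanges the states, so it suffices to treat $\theta_1$. By (3),

$$
\frac{z_t}t=\delta s_0+\frac{u_m\eta J}{t}\sum_{i<t}\sin x_i+o(1). \tag{17}
$$

We will find one $J$ for which this is eventually negative for all small $\delta$. Below, $C,c>0$, $\rho\in(0,1)$ and all implied constants depend only on $A$ and $(\sigma_k)$.

*Step 1: equations for the time averages.* Let $\Xi$ be the countable set of finite sums

$$
\xi=\sum_{j\ge0}q_jA^je_m,\qquad q_j\in\{-1,0,1\}.
$$

If $\xi\in\Xi$, then $A\xi$ and $A\xi\pm e_m$ belong to $\Xi$. The number $Q(\xi)=\mathbf 1^{\mathsf T}\xi$ is an integer. Summing the geometric bound on $A^le_m-u$ over $l\ge j$ gives

$$
\|A^j\xi-Q(\xi)u\|\le C\rho^j\quad\text{uniformly on }\Xi. \tag{18}
$$

Let $\chi(\xi)=\exp(\mathrm i\delta\nu^{\mathsf T}\xi-\xi^{\mathsf T}\Sigma\xi/2)$. For $\xi'=A\xi$, equations (2) and (16) give

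$$
\mathbb E\big[e^{\mathrm i\xi^{\mathsf T}X_t}\mid\text{past}\big]
=\chi(\xi')\,e^{\mathrm i\xi'^{\mathsf T}X_{t-1}}\Big(1+\eta(\cos J\xi'_m-1)+\mathrm i\eta\sin(J\xi'_m)\sin x_{t-1}\Big).
$$

Almost surely, the associated martingale averages vanish for all $\xi\in\Xi$, and $\langle\|D\|\rangle<\infty$. Fix such a sample path. Every sequence of times tending to infinity has a subsequence along which the limits

$$
M(\xi)=\lim\frac1t\sum_{i<t}e^{\mathrm i\xi^{\mathsf T}X_i},\qquad \xi\in\Xi,
$$

all exist. Any such limit satisfies $|M|\le1$ and

$$
M(\xi)=\chi(A\xi)\big[M(A\xi)+\eta(\mathcal KM)(A\xi)\big], \tag{19}
$$

where

$$
(\mathcal KM)(\xi)=(\cos J\xi_m-1)M(\xi)+\tfrac12\sin(J\xi_m)\big[M(\xi+e_m)-M(\xi-e_m)\big].
$$

The coefficients of $\mathcal K$ are real, and their absolute values sum to at most $\min\{3,\,2J|\xi_m|\}$. In view of (17), we need to estimate $\operatorname{Im}M(e_m)$.

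*Step 2: iterating the equations.* Put $\chi_j(\xi)=\prod_{l=1}^j\chi(A^l\xi)$, and write $Q=Q(\xi)$.

Suppose first that $Q\ne0$. By (18) and $u^{\mathsf T}\Sigma u>0$, we have $|\chi_j|\le Ce^{-cQ^2j}$. The phase of $\chi_j$ is at most $C\delta|Q|j$ in magnitude. After adjusting the constants,

$$
|\chi_j|\le Ce^{-cj},\qquad|\operatorname{Im}\chi_j|\le C\delta e^{-cj}. \tag{20}
$$

Suppose next that $Q=0$. By (18), $\chi_j$ converges to a nonzero limit $\chi_\infty$, and

$$
|\chi_j|\le1,\qquad|\operatorname{Im}\chi_j|\le C\delta. \tag{21}
$$

In this case $(A^j\xi)^{\mathsf T}X_t=(A^j\xi)^{\mathsf T}D_t$. Hence $|M(A^j\xi)-1|\le C\rho^j\langle\|D\|\rangle$, which tends to zero.

Define $M_0(\xi)=\chi_\infty(\xi)$ when $Q=0$, and $M_0(\xi)=0$ otherwise. Iterating (19) yields

$$
M=M_0+\eta\mathcal TM,\qquad(\mathcal TM)(\xi)=\sum_{j\ge1}\chi_j(\xi)\,(\mathcal KM)(A^j\xi). \tag{22}
$$

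Write $\mathcal T=\mathcal T'+\mathrm i\mathcal T''$, with real operators $\mathcal T'$ and $\mathcal T''$, and use the supremum norm on $\Xi$. Since $\sum_j\min\{3,CJ\rho^j\}\le C\log J$, the bounds (20) and (21) give

$$
\|\mathcal T'\|\le C\log J,\qquad\|\mathcal T''\|\le C\delta\log J.
$$

In the row $\xi=e_m$, where $Q=1$, these bounds improve to $C$ and $C\delta$.

Let $\Lambda=\eta\log J$, which tends to zero as $J\to\infty$. Taking imaginary parts in (22) gives

$$
\|\operatorname{Im}M\|\le C\delta+C\Lambda\|\operatorname{Im}M\|+C\delta\Lambda.
$$

Thus $\|\operatorname{Im}M\|\le C\delta$ for large $J$. The remainder $R=M-M_0=\eta\mathcal TM$ therefore satisfies $\|R\|\le C\Lambda$ and $\|\operatorname{Im}R\|\le C\delta\Lambda$. Applying (22) once more at $e_m$, we obtain

$$
\operatorname{Im}M(e_m)=\eta\operatorname{Im}(\mathcal TM_0)(e_m)+O(\eta\delta\Lambda). \tag{23}
$$

*Step 3: the leading term.* Let $h_j=(A^j)_{mm}$. Since $M_0$ vanishes unless $Q=0$,

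$$
(\mathcal TM_0)(e_m)=-\frac12\sum_{j\ge1}\sin(Jh_j)\,\chi_j(e_m)\,\chi_\infty(A^je_m-e_m).
$$

The phase of the product of the last two factors telescopes to

$$
\delta\lim_{n\to\infty}\sum_{l=n+1}^{n+j}\nu^{\mathsf T}A^le_m=\delta s_0j.
$$

Its modulus $w_j$ does not depend on $\delta$ or $J$, and $0<w_j\le Ce^{-cj}$. Using $\sin(\delta s_0j)=\delta s_0j+O(\delta^3j^3)$ in (23), we find

$$
\operatorname{Im}M(e_m)=-\frac{\eta\delta s_0}{2}\Big[H(J)+O(\delta^2+\Lambda)\Big],\qquad H(J)=\sum_{j\ge1}jw_j\sin(Jh_j). \tag{24}
$$

*Step 4: choosing $J$.* We have $0\le h_j\le1$ and $h_j\to u_m>0$. Hence $H(0)=0$ and $H'(0)>0$, so $H_0:=H(J_0)>0$ for some small $J_0>0$.

By Dirichlet's simultaneous approximation theorem, there are arbitrarily large integers $q$ for which any prescribed finite set of the numbers $qh_j$ lies arbitrarily close to the integers. The series for $H$ converges uniformly. It follows that $H(J_0+2\pi q)\ge H_0/2$ for arbitrarily large $q$.

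Choose such a $J=J_0+2\pi q$ large enough, and $\delta_0$ small enough, that $u_mJ^{1/3}H_0\ge16$ and the bracket in (24) is at least $H_0/4$ for all $\delta\le\delta_0$. Estimate (24) holds for every subsequential limit $M$. Since $\eta^2J=J^{1/3}$, equation (17) gives

$$
\limsup_{t\to\infty}\frac{z_t}t\le\delta s_0\Big(1-\frac{u_mJ^{1/3}H_0}{8}\Big)\le-\delta s_0\quad\text{a.s.}
$$

By (10), $X_{k,t}\to-\infty$ for every $k$. Thus (16) deceives the network with $B=J\delta$ for all $\delta\le\delta_0$. ∎
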